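\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\def\bbR{\mathbb R}
\def\bbP{\mathbb P}
\def\bbE{\mathbb E}
\def\one{\mathbf 1}
\def\cA{\mathcal A}
\def\cG{\mathcal G}
\def\cN{\mathcal N}
\def\supp{\operatorname{supp}}
\def\TO{\operatorname{TO}}
\def\Sg{S_{\mathrm{glob}}}
\def\Ss{S_{\mathrm{stab}}}
\def\Spga{S_{\mathrm{pga}}}

\title{The Exact Turnover Threshold for m-Sparse Sharpe Ratio Maximization with Independent Gaussian Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Sharpe ratio maximization selects at most $m$ of $N$ assets from a window of $T$ observations, and is repeated whenever the window moves. We determine the best in-sample Sharpe ratio that is compatible with vanishing turnover. We assume independent Gaussian returns of unit variance, whose expected values are i.i.d.\ Gaussian with mean $\theta/\sqrt m\ge0$ and variance $\tau^2/T$. We let $m\to\infty$ with $N=m^{a+o(1)}$, $a>1$, and $T$ proportional to $m\log(N/m)$. We find the limit $\Sg$ of the global optimum and an explicit threshold $\Ss$. An $O(NT)$-time algorithm reaches $\Ss$, and its expected turnover upon replacing one observation tends to zero. Conversely, suppose that a function of the current window exceeds $\Ss$ by a fixed margin with probability bounded away from zero. Then its expected turnover is bounded away from zero, whatever its running time. We have $\Ss=\Sg$ if and only if $\theta=0$, and $\Ss/\Sg$ can be arbitrarily small. In this model, therefore, global optimality and vanishing turnover are compatible exactly when the average risk premium is zero.
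\end{abstract}

\section{Introduction}

Let $R\in\bbR^{T\times N}$ hold the excess returns of $N$ assets over $T$ periods, with sample mean $p$ and sample covariance $\Sigma$. The (in-sample) Sharpe ratio of a portfolio $w$ is
\[
S(w)=\frac{p^\top w}{\sqrt{w^\top\Sigma w}} .
\]
The $m$-sparse Sharpe ratio maximization (mSSRM) model of Lin, Lai and Li \cite{LLL} is
\begin{equation}\label{model}
\max_{w\in\Omega_1}S(w),\qquad \Omega:=\{v\ge0:\|v\|_0\le m\},\quad \Omega_1:=\{w\in\Omega:\one^\top w=1\}.
\end{equation}
They reduce it to minimizing $f(v)=\frac12v^\top\Sigma v-p^\top v$ over $\Omega$, with a small ridge added to $\Sigma$, and apply a proximal gradient algorithm (PGA). They certify the limit of PGA as globally optimal when it holds fewer than $m$ assets or satisfies a gradient condition. On random instances with $N=10$ and $m=3$, they observe global optimality in over $72\%$ of the trials. They then run the method on a moving window and test it under transaction costs.

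This leaves two questions. When the sparsity constraint binds in a large market, how close does a fast method come to the global optimum on typical data? And can the global optimum be followed from one window to the next without heavy trading? For independent Gaussian returns, in the regime \eqref{regime} below, we show that one threshold governs both questions. Our contributions are as follows.

\begin{enumerate}
\item[1)] We find the limit $\Sg$ of the optimal value of \eqref{model} (Theorem \ref{thm:glob}).
\item[2)] We give an algorithm that makes one pass over the assets, has vanishing turnover, and reaches an explicit value $\Ss$ (Theorem \ref{thm:alg}).
\item[3)] We prove that no function of the current window exceeds $\Ss$ with vanishing turnover (Theorem \ref{thm:main}). This is our main result. It places no limit on running time and assumes no complexity conjecture. It also gives the same threshold for normalized polynomials of degree $o(T)$ (Corollary \ref{cor:poly}).
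\item[4)] We show that a positive average risk premium always separates $\Ss$ from $\Sg$, by a factor that can be arbitrarily large (Theorem \ref{thm:gap}). PGA with its published settings stays strictly below both values (Proposition \ref{prop:pga}).
\end{enumerate}

\section{Related Works and Existing Problems}

\subsection{Sparse Sharpe Ratio Optimization}

Besides PGA, sparse portfolios have been computed by $\ell_1$ penalties \cite{Brodie}, semidefinite relaxation \cite{Kim} and mixed-integer optimization \cite{BCW}. The problem is close to subset selection in regression \cite{BJ}. For that problem there are worst-case guarantees for greedy selection \cite{DK} and conditional worst-case lower bounds \cite{LMW}. These results do not give the value that can be reached on typical data.

The instability of subset selection has long been observed \cite{Breiman}. Xu, Caramanis and Mannor \cite{XCM} proved that sparsity conflicts with uniform stability, which is a worst-case notion. In our model sparsity alone causes no instability. The conflict begins at a definite value of the objective.

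The inflation of in-sample fit by sparse selection is studied in \cite{FSZ,NM}. For pure noise ($\theta=\tau=0$ below), the problem amounts to approximating a fixed vector by a few Gaussian columns. Venkataramanan, Sarkar and Tatikonda \cite{VST} showed that a greedy pass through groups of columns attains the optimal distortion. The absence of a gap in that case is essentially their result, and our algorithm follows the same pattern. Our subject is the gap that opens when expected returns are positive on average.

\subsection{Thresholds in Random Optimization}

For the largest average submatrix of a Gaussian matrix, Gamarnik and Li \cite{GL} analyzed a groupwise greedy method. Bhamidi, Gamarnik and Gong \cite{BGG} proved it optimal among online algorithms. Exact thresholds for Lipschitz algorithms are known for spin glasses \cite{HS1} and for dense projection pursuit \cite{HSS}. These lower bounds use the branching overlap gap property. They need an online structure or concentration of overlaps, and a bound on expected turnover supplies neither.

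Two works are closest to our proof. Huang and Sellke \cite{HS2} showed that polynomials of sublinear degree cannot find gapped local optima of the Sherrington--Kirkpatrick model. Sellke \cite{Sellke} obtained the exact threshold for constant-degree polynomials in pure spherical spin glasses, using the fact that stationary points above it are wells. From \cite{HS2} we take the positive correlation of success and stability along a reversible chain of instances. From \cite{Sellke} we take the idea that a value above the threshold should force a rigid local structure. In our problem this structure is a subset of the holdings, which need not be unique or depend continuously on the portfolio. The new steps are a stable way to select such subsets and a counting argument that confines them to $O(m)$ assets.

\section{The Turnover Threshold for m-Sparse Sharpe Ratio Maximization}

\subsection{Random m-Sparse Sharpe Ratio Maximization Model}

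Fix $a>1$, $\beta>0$, $\theta\ge0$ and $\tau\ge0$. Throughout the paper,
\begin{equation}\label{regime}
m\to\infty,\qquad \frac{\log N}{\log m}\to a,\qquad \frac{m\log(N/m)}{T}\to\beta,
\end{equation}
and the returns are
\begin{equation}\label{data}
R=\one\mu^\top+\Xi,\qquad \mu_i\sim\cN\big(\theta/\sqrt m,\ \tau^2/T\big),\qquad \Xi_{ti}\sim\cN(0,1),
\end{equation}
with all $\mu_i$ and $\Xi_{ti}$ independent. One may view $R$ as the returns in a strict factor model after known factor exposures have been hedged. The parameter $\theta$ measures the average risk premium: it is the limiting population Sharpe ratio of $m$ equally weighted assets picked blindly. The parameter $\tau$ is the dispersion of expected returns in units of their standard error. Set $n=T-1$ and
\[
p=\tfrac1TR^\top\one,\qquad Q=\tfrac1{\sqrt n}\big(I-\tfrac1T\one\one^\top\big)R,\qquad \Sigma=Q^\top Q,\qquad b=\sqrt{2\beta},\qquad \omega=\sqrt{1+\tau^2}.
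\]
With $\mathcal I(\sigma)=\sigma^2-1-2\log\sigma$, define
\begin{equation}\label{def:glob}
\Sg:=\max\Big\{\frac{\theta+\omega x}{\sigma}:\ x\in\bbR,\ \sigma>0,\ x^2+\mathcal I(\sigma)\le b^2\Big\}.
\end{equation}
The proof of the following theorem is in Appendix \ref{app:glob}.

\begin{theorem}\label{thm:glob}
Under \eqref{regime} and \eqref{data}, $\max_{w\in\Omega_1}S(w)\to\Sg$ in probability.
\end{theorem}

A \emph{$d$-update} $R'$ of $R$ is obtained by replacing $d$ uniformly chosen rows of $\Xi$ with fresh independent rows, keeping $\mu$ fixed. Primes denote quantities computed from $R'$.

\begin{definition}
A \emph{rule} is a measurable map $\cA:\bbR^{T\times N}\to\Omega_1$. Its \emph{turnover} is
\[
\TO(\cA):=\bbE\|\cA(R)-\cA(R')\|_1,\qquad\text{where $R'$ is a $1$-update of $R$}.
\]
A sequence of rules is \emph{stable} if $\TO(\cA)\to0$.
\end{definition}

Suppose that $\cA$ ignores the order of the rows, as every function of $(p,\Sigma)$ does. Then $\TO(\cA)$ is exactly the expected $\ell_1$ distance between the target portfolios of two consecutive moving windows. No rate of convergence is required for stability.

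\subsection{One-Pass Block Thresholding Algorithm}

Define
\begin{equation}\label{def:stab}
\psi(z):=\theta+b\sqrt{\omega^2+z},\qquad \Lambda(z):=\int_0^z\frac{du}{\psi(u)^2}
=\frac1\beta\Big(\log\frac{\psi(z)}{\psi(0)}+\frac{\theta}{\psi(z)}-\frac{\theta}{\psi(0)}\Big).
\end{equation}
The function $\Lambda$ is increasing, concave and unbounded. Let $\Ss>0$ be the solution of
\[
\Lambda(\Ss^2)=1 .
\]
Informally, the best new asset raises a squared Sharpe ratio of $z$ by $\psi(z)^2/m$. Thus $\Lambda(z)$ is the share of the $m$ positions that greedy selection needs in order to reach $z$.

\medskip\noindent\textbf{Algorithm 1.} Given an integer $1\le J\le m$, fix disjoint groups $G_1,\dots,G_J$ of $\lfloor N/J\rfloor$ assets each. Set $v^{(0)}=0$. For $j=1,\dots,J$:
\begin{enumerate}
\item Compute $g_i=p_i-(\Sigma v^{(j-1)})_i$ for $i\in G_j$.
\item Keep the $\lfloor m/J\rfloor$ largest of these numbers, take their positive parts, and set all other coordinates to zero. Call the resulting vector $u$.
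\item Put $\tilde v=v^{(j-1)}+u$ and $v^{(j)}=\dfrac{(p^\top\tilde v)_+}{\tilde v^\top\Sigma\tilde v}\,\tilde v$, with $v^{(j)}=0$ if the denominator vanishes.
\end{enumerate}
Output $w=v^{(J)}/\|v^{(J)}\|_1$, or the first asset alone if $v^{(J)}=0$.
\medskip

Each round is a proximal gradient step of length one on a fresh group, followed by the rescaling in \cite[Theorem 1]{LLL}. If $Qv^{(j)}$ is stored, the whole algorithm takes $O(NT)$ arithmetic operations. The next theorem is proved in Appendix \ref{app:alg}.

\begin{theorem}\label{thm:alg}
Under \eqref{regime} and \eqref{data}, there is a constant $C$ such that for every fixed $J\ge C$:
\begin{itemize}
\item[$(i)$] the output of Algorithm 1 satisfies $\bbP(S(w)\ge\Ss-C/J)\to1$;
\item[$(ii)$] Algorithm 1 is stable.
\end{itemize}
If $J\to\infty$ sufficiently slowly, then Algorithm 1 is stable and $S(w)\to\Ss$ in probability.
\end{theorem}

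\subsection{Turnover Analysis of Arbitrary Rules}

We now show that no stable rule improves on Algorithm 1.

\begin{theorem}\label{thm:main}
Assume \eqref{regime} and \eqref{data}, and fix $\eta>0$. There are constants $\delta,c,C>0$, depending only on $\eta$ and the model parameters, such that the following hold for every sequence of rules.
\begin{itemize}
\item[$(i)$] Fix $d\ge1$, let $R'$ be a $d$-update of $R$, and put $w=\cA(R)$, $w'=\cA(R')$. Then
\[
\limsup_{m\to\infty}\ \bbP\Big(\min\{S(w),S'(w')\}\ge\Ss+\eta\ \text{ and }\ \|w-w'\|_1\le\delta\Big)\le Ce^{-cd}.
\]
\item[$(ii)$] If $\liminf\bbP(S(\cA(R))\ge\Ss+\eta)>0$, then $\liminf\TO(\cA)>0$. If the rules are stable, then $\bbP(S(\cA(R))\ge\Ss+\eta)\to0$.
\end{itemize}
\end{theorem}

Above the threshold, replacing one observation out of $T$ thus forces a rule to trade a fixed fraction of its wealth on average.

The proof is in Appendix \ref{app:main}, and its outline is as follows. A portfolio above $\Ss$ contains a \emph{rigid} set of assets, every part of which contributes more than greedy selection could. A largest union of boundedly many nearly rigid sets changes little when the portfolio changes little. A counting argument shows that such slowly changing unions can visit only $O(m)$ assets. However, no set of $O(m)$ assets keeps containing a rigid set while the window is renewed many times.

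Low-degree polynomials are a common proxy for efficient algorithms. The next consequence, proved in Appendix \ref{app:poly}, is evidence that $\Ss$ is also a computational threshold. It is not a lower bound for all polynomial-time algorithms.

\begin{corollary}\label{cor:poly}
Assume \eqref{regime} and \eqref{data}. Let $F:\bbR^{T\times N}\to\bbR^N$ be polynomial maps of degree $o(T)$ with $\bbE\|F(R)\|_2^2=O(1)$. Let $\eta>0$ and $\delta_m\to0$. With probability tending to one, no $v\in\Omega$ with $\|v\|_2=1$ and $\|v-F(R)\|_2\le\delta_m$ satisfies $S(v)\ge\Ss+\eta$.
\end{corollary}

\section{Comparison with the Global Optimum and with PGA}

The following dichotomy is proved in Appendix \ref{app:gap}.

\begin{theorem}\label{thm:gap}
If $\theta=0$, then $\Ss=\Sg=\omega\sqrt{e^{2\beta}-1}$. If $\theta>0$, then
\[
\Ss<\Sg\qquad\text{and}\qquad \frac{\Ss}{\Sg}\le e\Big(\frac1{\sqrt{2\beta}}+\frac\omega\theta\Big).
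\]
Hence, under \eqref{regime} and \eqref{data}, a stable sequence of rules with $S(\cA(R))/\max_{\Omega_1}S\to1$ in probability exists if and only if $\theta=0$.
\end{theorem}

The published PGA \cite[Algorithm A1]{LLL} starts at $v^{(0)}=p$. It takes $v^{(k+1)}$ to be the projection onto $\Omega$ of $v^{(k)}-\alpha((\Sigma+\epsilon I)v^{(k)}-p)$, where $\alpha=0.999/\|\Sigma+\epsilon I\|_2$, for at most about $10^4$ iterations. We allow any ridge $\epsilon\in[0,1]$ and evaluate $S$ without the ridge. The proof of the next result is in Appendix \ref{app:pga}.

\begin{proposition}\label{prop:pga}
Assume \eqref{regime} and \eqref{data}, and put $\Spga:=\theta+\omega\sqrt{2\beta}$. Then $\Spga<\Ss$, and the PGA iterates satisfy the following.
\begin{itemize}
\item[$(i)$] If $1\le k_m=o(N/T)$, then $\max_{1\le k\le k_m}|S(v^{(k)})-\Spga|\to0$ in probability. This covers any fixed iteration cap.
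\item[$(ii)$] If $a$ is sufficiently large in terms of $\beta$, then $\sup_{k\ge1}|S(v^{(k)})-\Spga|\to0$ in probability.
\end{itemize}
\end{proposition}

For $\theta=\tau=0$ we obtain $\Spga^2=\log(1+\Sg^2)$, whereas Algorithm 1 is asymptotically globally optimal. Table \ref{tab} evaluates the three formulas.

\begin{table}[h]
\centering
\caption{Limiting in-sample Sharpe ratios for $\beta=1$ and $\tau=0$.}\label{tab}
\begin{tabular}{cccc}
\toprule
$\theta$&$\Spga$&$\Ss$&$\Sg$\\
\midrule
0&1.41&2.53&2.53\\
1&2.41&5.48&5.76\\
2&3.41&8.80&9.63\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}

For the Gaussian model \eqref{regime}--\eqref{data}, we have determined the globally optimal $m$-sparse Sharpe ratio and the best ratio compatible with vanishing turnover. One pass over the assets attains the latter. When the average risk premium is positive, every exact solver of \eqref{model} has turnover bounded away from zero.

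The results have three limitations. They concern the in-sample objective, and make no claim about out-of-sample performance. They apply to functions of the current window, and so do not cover strategies that remember old holdings and rebalance rarely. They also assume independent Gaussian assets. The threshold for general covariance matrices remains open.

\appendix
\section{Appendix}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and ``w.h.p.'' for ``with probability tending to one''. Unnumbered constants $C$ may change from line to line. For a set $K$ of assets, $\Xi_K$ and $Q_K$ consist of the columns in $K$, and $\Sigma_K=Q_K^\top Q_K$. For $|K|\le n$ define
\[
\Theta(K):=p_K^\top\Sigma_K^{-1}p_K=\max_{v\ne0,\ \supp v\subset K}S(v)^2,\qquad \Theta(\varnothing):=0 .
\]
The $p_i$ are i.i.d.\ $\cN(\theta/\sqrt m,\omega^2/T)$. In an orthonormal basis of $\one^\perp$, the columns $q_i$ of $Q$ are i.i.d.\ $\cN(0,I_n/n)$ and independent of $p$. By \eqref{regime}, $T\asymp m\log m$. In particular $m=o(T)$, and $\|p\|_\infty\le C/\sqrt m$ w.h.p. On that event, all nonzero $v,v'\in\Omega$ with $p^\top v>0$ satisfy
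\begin{equation}\label{normalize}
\Big\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\Big\|_1\le\frac{2\sqrt{2m}\,\|v-v'\|}{\|v\|_1}\le\frac{C\|v-v'\|}{p^\top v}.
\end{equation}

We use three standard facts. The error terms are uniform over $k=O(m)$ and bounded $x\ge0$.
\begin{itemize}
\item[(F1)] There are at most $(eN/k)^k\le\exp(\beta Tk/m+o(T))$ sets of at most $k$ assets.
\item[(F2)] For $n_1\ge n_2$, all singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+y$ of $\sqrt{n_1}$, except with probability at most $2e^{-y^2/2}$ \cite[Theorem II.13]{DS}.
\item[(F3)] $\bbP(\chi^2_k\ge x^2T)\le e^{-x^2T/2+o(T)}$. For fixed $\sigma\in(0,1)$, $\bbP(\chi^2_{n-k}\le\sigma^2n)=e^{-\mathcal I(\sigma)T/2+o(T)}$.
\end{itemize}
The first part of (F3) follows from $\bbE e^{(1-r)\chi_k^2/2}=r^{-k/2}$ with $r=m/T$. The second is Cram\'er's theorem. The next lemma is the classical computation behind the test in \cite{GRS}.

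\begin{lemma}\label{lem:block}
Let $A,B$ be disjoint, with $|B|=k\ge1$ and $|A|+k\le n$. Given the columns in $A$, the difference $\Theta(A\cup B)-\Theta(A)$ has the law of
\[
\frac nY\,\Big\|\frac\theta{\sqrt m}\one+\Big(\frac{\omega^2}T+\frac{\Theta(A)}n\Big)^{1/2}Z\Big\|^2,
\]
where $Z\sim\cN(0,I_k)$ and $Y\sim\chi^2_{n-|A|-k+1}$ are independent.
\end{lemma}
\begin{proof}
Let $y=Q_A\Sigma_A^{-1}p_A$, so that $\|y\|^2=\Theta(A)$. Let $P$ project onto the orthogonal complement of the range of $Q_A$. By block inversion, the difference equals $g^\top(Q_B^\top PQ_B)^{-1}g$, where $g=p_B-Q_B^\top y$. The vector $g$ has the law of the vector inside the norm. It is independent of $PQ_B$ because $Py=0$. The matrix $W=nQ_B^\top PQ_B$ is standard Wishart with $n-|A|$ degrees of freedom. For each fixed $g\neq0$, we have $\|g\|^2/(g^\top W^{-1}g)\sim\chi^2_{n-|A|-k+1}$ by \cite[Theorem 3.2.12]{Muirhead}.
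\end{proof}

\begin{lemma}\label{lem:reg}
There is $C_0\ge1$ such that, for each fixed $\zeta>0$, w.h.p.\ all sets with $|K|\le2m$ satisfy
\begin{equation}\label{reg}
\|\Xi_K\|^2\le C_0n,\qquad C_0^{-1}I\preceq\Sigma_K\preceq C_0I,\qquad\|p_K\|\le C_0,\qquad\|\mu_K\|\le\psi(0)\sqrt{|K|/m}+\zeta .
\end{equation}
\end{lemma}
\begin{proof}
The upper bounds on $\Xi_K$ and $\Sigma_K\preceq\Xi_K^\top\Xi_K/n$ follow from (F1) and (F2). By (F1) and (F3), a standard Gaussian $Z\in\bbR^N$ satisfies
\begin{equation}\label{topk}
\|Z_K\|/\sqrt T\le b\sqrt{|K|/m}+o_P(1)\quad\text{uniformly over }|K|\le2m .
\end{equation}
Since $\tau\le\omega$, this gives the bounds on $p_K$ and $\mu_K$.

Now choose $\sigma<1/2$ with $\mathcal I(2\sigma)/2>2\beta+1$. For each $K$, take a net of $e^{O(m)}$ unit vectors whose mesh is $\sigma$ divided by the upper bound on $\|Q_K\|$. By (F1) and (F3), w.h.p.\ $\|Qv\|\ge2\sigma$ on all these nets. Hence $\Sigma_K\succeq\sigma^2I$.
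\end{proof}

Call the instance $(\mu,\Xi)$ \emph{regular} if \eqref{reg} holds. The value of $\zeta$ matters only in Appendix \ref{app:main}. On a regular instance, $\Theta(K)\le C_0^3$ for $|K|\le2m$. Moreover, if $u$ and $v\ne0$ are supported in such a set and $\|u-v\|\le\|v\|/2$, then
\begin{equation}\label{lip}
|S(u)-S(v)|\le C\|u-v\|/\|v\| .
\end{equation}

\begin{lemma}\label{lem:order}
Let $x$ be the $k$-th largest of $N_1$ independent standard Gaussians, where $k\asymp m$ and $N_1\asymp N$. Then $x=(b+o_P(1))\sqrt{T/m}$. If $0<\rho\le m^{-c}$ for a fixed $c>0$, then the number of the other variables lying within $\rho$ of $x$ is $O_P(\rho m\sqrt{\log m})$.
\end{lemma}
\begin{proof}
Let $\varphi$ and $\bar\Phi$ be the Gaussian density and tail. Chebyshev's inequality for binomial counts gives $N_1\bar\Phi(x)/k\to1$ in probability, which implies the first claim. Given $x$, the other variables are independent Gaussians conditioned to lie above or below $x$. For $x>\rho$, the conditional mean of the count is therefore at most $k\rho\varphi(x)/\bar\Phi(x)+2N_1\rho\varphi(x-\rho)$. Now use $\varphi(x)\le(1+x)\bar\Phi(x)$ and $\rho x=o_P(1)$.
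\end{proof}

We shall combine this lemma with a simple observation. If every entry of a vector is perturbed by at most $\rho$, then an index can enter or leave the top $k$ only if its entry is within $2\rho$ of the $k$-th largest entry.

\subsection{Proof of Theorem \ref{thm:glob}}\label{app:glob}

\emph{Upper bound.} Fix $K$ with $|K|=m$, and apply Lemma \ref{lem:block} with $A=\varnothing$. Put $n_1=n-m+1$, $x=\|Z\|/\sqrt T$ and $\sigma=\sqrt{Y/n_1}$. In that representation,
\[
\sqrt{\Theta(K)}\le\sqrt{n/n_1}\,(\theta+\omega x)/\sigma .
\]
Chernoff's bound gives $\bbP(n_1\mathcal I(\sigma)/2\ge y)\le2e^{-y}$. Hence, with $r=m/T$,
\[
\bbE\exp\big(\tfrac{1-r}2(Tx^2+n_1\mathcal I(\sigma))\big)\le r^{-m/2}\cdot2/r=e^{o(T)} .
\]
For fixed $\eta>0$, the event $x^2+\mathcal I(\sigma)>b^2+\eta$ thus has probability at most $e^{-(\beta+\eta/2)T+o(T)}$. By (F1), w.h.p.\ $\max_K\sqrt{\Theta(K)}$ is at most $1+o(1)$ times the maximum in \eqref{def:glob} with $b^2+\eta$ in place of $b^2$. Let $\eta\downarrow0$ and use compactness.

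\emph{Lower bound.} We combine a second moment estimate with concentration, as in \cite{Frieze}. Fix $x>0$ and $\sigma\in(0,1)$ with $x^2+\mathcal I(\sigma)<b^2$. Such pairs approach the maximum in \eqref{def:glob}. Write $\mathcal I=\mathcal I(\sigma)$. An asset satisfies $p_i\ge(\theta+\omega x)/\sqrt m$ with probability $(N/m)^{-x^2/b^2+o(1)}$. So w.h.p.\ at least
\[
N_1:=\lceil me^{n\mathcal I/(2m)}\rceil=m(N/m)^{\mathcal I/b^2+o(1)}
\]
assets do. Condition on $p$ and fix $N_1$ of them. For each $m$-subset $K$ of these assets, let $y_K=Q_K\one/\sqrt m$. Let $X$ count the subsets with $\|y_K\|\le\sigma$. By (F3), each subset is counted with probability $e^{-n\mathcal I/2+o(T)}$.

Let $\phi(s)=\log(1+s)-s\sigma^2$. If $|K\cap K'|=qm$, then $y_K$ and $y_{K'}$ have coordinatewise correlation $q$. For $s\ge0$, Markov's inequality applied to $\exp(-sn(\|y_K\|^2+\|y_{K'}\|^2)/2)$ gives
\[
\bbP(\|y_K\|\le\sigma,\ \|y_{K'}\|\le\sigma)\le\exp\big(-\tfrac n2[\phi(s(1+q))+\phi(s(1-q))]\big).
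\]
Put $s_0=\sigma^{-2}-1$. Then $\phi(s_0)=\mathcal I$ and $\phi'(s)=\sigma^2(s_0-s)/(1+s)$. Since $1/(1+s)$ is decreasing,
\[
\phi(rs_0)/\phi(s_0)\ge2r-r^2\ge2r/(1+r)\qquad\text{for }r\in[0,1].
\]
Taking $s=s_0/(1+q)$ and $r=(1-q)/(1+q)$ bounds the joint probability by $e^{-(2-q)n\mathcal I/2}$. The fraction of pairs with overlap $qm$ is at most $2^m(m/N_1)^{qm}\le2^me^{-qn\mathcal I/2}$. Therefore $\bbE X^2\le e^{o(T)}(\bbE X)^2$, and so $\bbP(\min_K\|y_K\|\le\sigma)\ge e^{-o(T)}$.

This minimum is an $n^{-1/2}$-Lipschitz function of standard Gaussians. By Gaussian concentration, it is at most $\sigma+o_P(1)$. Equal weights on the minimizing set give $S\ge(\theta+\omega x)/(\sigma+o_P(1))$. \qed

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

Step 3 minimizes $f$ on the ray through $\tilde v$. Hence $z_j:=-2f(v^{(j)})=p^\top v^{(j)}=\|Qv^{(j)}\|^2$, and $S(v^{(j)})=\sqrt{z_j}$ if $v^{(j)}\neq0$. By regularity, $z_j$ and $\|v^{(j)}\|$ are bounded w.h.p. In round $j$, write $v=v^{(j-1)}$, $z=z_{j-1}$ and $k=\lfloor m/J\rfloor$.

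\emph{Item $(i)$.} Condition on the earlier groups. The numbers $g_i=p_i-q_i^\top Qv$, $i\in G_j$, are i.i.d.\ $\cN(\theta/\sqrt m,\omega^2/T+z/n)$. By Lemma \ref{lem:order}, the $k$-th largest is $(\psi(z)+o_P(1))/\sqrt m$. Thus $\|u\|^2\ge\psi(z)^2/J-o_P(1)$. Also $\max_i|g_i|\le C/\sqrt m$ w.h.p.

Let $e$ be the direction of $Qv$, or any fixed unit vector in $\one^\perp$ if $Qv=0$. W.h.p.\ $|q_i^\top e|\le C/\sqrt m$ for all $i\in G_j$, so $(e^\top Qu)^2\le C\|u\|^2/J$. The components of the $q_i$ orthogonal to $e$ are independent of $u$. They contribute $\|u\|^2\chi^2_{n-1}/n$ to $\|Qu\|^2$. Since $g^\top u=\|u\|^2$, w.h.p.
\[
z_j\ge-2f(v+u)=z+2\|u\|^2-\|Qu\|^2\ge z+(1-C/J)\,\psi(z)^2/J ,
\]
where $C$ does not depend on $J$. The function $\psi^2$ is Lipschitz, so it grows by a factor at most $1+C/J$ on $[z,z+\psi(z)^2/J]$. Hence $\Lambda(z_j)-\Lambda(z_{j-1})\ge(1-C/J)/J$. Summing gives $\Lambda(z_J)\ge1-C/J$, which proves $(i)$.

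\emph{Item $(ii)$.} Let $R'$ be a $1$-update, and let $t$ be the replaced row. Constants may now depend on $J$. We show by induction that w.h.p.\ $\|v^{(j)}-v'^{(j)}\|\le m^{-c_j}$, where $c_j=3^{-j-1}$. This is clear for $j=0$. Assume it for $j-1$ and write $c=c_{j-1}$.

The index $t$ is uniform and independent of $(\mu,\Xi)$, so $(\Xi v)_t^2=O_P(\|\Xi v\|^2/T)=O_P(1)$. The new row is independent of $v$, so $(\Xi'v)_t=O_P(1)$. By regularity,
\begin{equation}\label{close}
\|Qv-Q'v'\|+|p^\top v-p'^\top v'|\le C\|v-v'\|+O_P(T^{-1/2}) .
\end{equation}
We have $g_i=\mu_i+\xi_i^\top h$, where $\xi_i$ is column $i$ of $\Xi$ and $h=\one/T-Qv/\sqrt n$. Condition on $t$ and on the earlier groups in both instances. Then $g_i-g_i'$ is a centered Gaussian with variance at most $\|h-h'\|^2+h_t^2+h_t'^2$. Since $t$ is uniform and $\|h\|^2=O_P(1/T)$, we have $h_t^2=O_P(T^{-2})$. The same holds for $h_t'$ by symmetry. By \eqref{close}, the variance is $O_P(m^{-2c}/T)$. Hence w.h.p.
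\[
\max_{i\in G_j}|g_i-g_i'|\le m^{-0.9c}/\sqrt T .
\]
By Lemma \ref{lem:order}, w.h.p.\ the two selected sets differ in at most $m^{1-0.8c}$ indices. All entries of $u$ and $u'$ are at most $C/\sqrt m$, so $\|\tilde v-\tilde v'\|=O_P(m^{-0.4c})$.

W.h.p.\ the norms of $\tilde v$ and $\tilde v'$ lie between two positive constants, and by regularity so do the denominators in Step 3. Estimate \eqref{close} holds for $\tilde v,\tilde v'$ by the same argument. Therefore $\|v^{(j)}-v'^{(j)}\|=O_P(m^{-0.4c})$, which completes the induction.

By $(i)$, $p^\top v^{(J)}=z_J$ is bounded below w.h.p. So \eqref{normalize} gives $\|w-w'\|_1=o_P(1)$. As this distance is at most $2$, its mean tends to zero.

Finally, a diagonal argument shows that the algorithm is stable and satisfies $S(w)\ge\Ss-o_P(1)$ when $J\to\infty$ slowly enough. The matching upper bound follows from Theorem \ref{thm:main}, whose proof does not use the present theorem. \qed

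\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Choose $\kappa\in(0,1)$ with $\Lambda((\Ss+\eta/2)^2)\ge1+6\kappa$. For $|K|\le2m$, put
\[
H(K):=\Lambda(\Theta(K))-(1+4\kappa)|K|/m .
\]

\begin{definition}
A set $K$ with $|K|\le2m$ is \emph{$r$-rigid} if $H(K)\ge2\kappa-r$ and $H(A)\le H(K)+r$ for all $A\subset K$.
\end{definition}

We need three lemmas. The first says that a small block of assets rarely beats the greedy rate.

\begin{lemma}\label{lem:fast}
There is $\gamma\in(0,1)$ with the following property. Let $A,B$ be disjoint, with $|A|\le2m$ and $s:=|B|/m\in(0,\gamma]$. Given the columns in $A$,
\[
\bbP\big(\Lambda(\Theta(A\cup B))-\Lambda(\Theta(A))\ge(1+3\kappa)s\big)\le e^{-(1+\kappa)s\beta T+o(T)},
\]
uniformly in $A$, $B$ and the values of those columns.
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:block}. Suppose that $\|Z\|^2\le(1+\kappa)b^2sn$ and $Y\ge n/(1+\kappa)$. Then the increment of $\Theta$ is at most $(1+\kappa)^2s\,\psi(\Theta(A))^2$. By concavity, the increment of $\Lambda\circ\Theta$ is at most $(1+\kappa)^2s<(1+3\kappa)s$. By (F3), each of the two conditions fails with probability at most $e^{-(1+\kappa)s\beta T+o(T)}$, provided that $4\beta\gamma\le\mathcal I((1+\kappa)^{-1/2})$.
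\end{proof}

Let $R^0,R^1,\dots,R^L$ be the chain in which $R^0$ has the law \eqref{data} and each instance is a $d$-update of the previous one. The \emph{schedule} is the list of replaced row sets. Given the schedule, every $R^l$ has the law \eqref{data}, and the histories of different assets are independent. The second lemma says that rigid sets cannot spread far by small steps.

\begin{lemma}\label{lem:chain}
Fix $\gamma'\in(0,\gamma)$ and let $L=O(T)$. Except with probability $e^{-\beta T+o(T)}$, there are no sets $V_0,K_1,\dots,K_q$ such that, with $V_i=V_{i-1}\cup K_i$:
\begin{itemize}
\item[$(i)$] each $K_i$ is $\kappa\gamma'$-rigid for at least one of $R^0,\dots,R^L$;
\item[$(ii)$] $\gamma'm\le|K_i\setminus V_{i-1}|\le\gamma m$ for every $i$;
\item[$(iii)$] $|V_0|\le2m$ and $|V_q\setminus V_0|\ge3m/\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
By truncating the sequence, we may assume that $s:=|V_q\setminus V_0|/m\le3/\kappa+1$. Then $q=O(1)$. Put $A_i=K_i\cap V_{i-1}$ and $B_i=K_i\setminus V_{i-1}$. In the instance $R^{l_i}$ for which $K_i$ is rigid,
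\begin{equation}\label{faststep}
\Lambda(\Theta(A_i\cup B_i))-\Lambda(\Theta(A_i))\ge(1+4\kappa)|B_i|/m-\kappa\gamma'\ge(1+3\kappa)|B_i|/m .
\end{equation}
There are $e^{o(T)}$ choices of $q$, the times $l_i$ and the sizes $|B_i|$. Fix them. By (F1), there are at most $e^{(2+s)\beta T+o(T)}$ choices of $V_0,B_1,\dots,B_q$. There are then $2^{O(m)}=e^{o(T)}$ choices of the sets $A_i\subset V_{i-1}$.

Fix these sets too, and condition on the schedule. Event \eqref{faststep} depends only on the histories of the assets in $V_i$. Reveal these histories for $V_0,V_1,\dots$ in turn. By Lemma \ref{lem:fast}, all $q$ events occur with probability at most $e^{-(1+\kappa)s\beta T+o(T)}$. The union bound finishes the proof, since $\kappa s\ge3$.
\end{proof}

The third lemma says that rigid sets cannot stay within few assets.

\begin{lemma}\label{lem:persist}
Let $C_1=3+3/\kappa$. There are $\zeta>0$ and an integer $M$, not depending on $d$, such that the following holds with $L_0=2\lceil T/(\zeta d)\rceil$ and $L=ML_0$. Except with probability $e^{-T+o(T)}$, there is no set $V$ with $|V|\le C_1m$ such that each of $R^{L_0},R^{2L_0},\dots,R^{ML_0}$ is regular and has a set $K\subset V$ with $|K|\le2m$ and $H(K)\ge\kappa$.
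\end{lemma}
\begin{proof}
Let $\zeta\in(0,1/4)$ be small. Let $F_i$ be the set of rows replaced between times $(i-1)L_0$ and $iL_0$. One update misses a given set of at least $\zeta T$ rows with probability at most $e^{-\zeta d}$. Hence
\[
\bbP(|F_i|<(1-\zeta)T)\le2^Te^{-2T}\le e^{-T}.
\]
Condition on a schedule with $|F_i|\ge(1-\zeta)T$ for all $i\le M$.

Fix $V$, and let $X_i$ be the submatrix of $\Xi^{iL_0}$ with rows $F_i$ and columns $V$. These are independent standard Gaussian matrices. Call $X_i$ \emph{typical} if $\|X_i^\top\one\|\le\zeta T$ and the Gram matrix of its centered columns is at least $(1-2\zeta)nI$. Since $|V|=o(T)$, facts (F2) and (F3) show that $X_i$ is atypical with probability at most $e^{-c_1T}$ for large $m$, where $c_1=c_1(\zeta)>0$. Take $M\ge(C_1\beta+1)/c_1$. By (F1), except with probability $e^{-T+o(T)}$, every $V$ has a typical $X_i$.

Suppose that the corresponding instance is regular, and let $K\subset V$ with $|K|\le2m$. Adding rows cannot decrease a centered sum of squares, so $\Sigma_K\succeq(1-2\zeta)I$. The rows outside $F_i$ contribute at most $\sqrt{\zeta T}\,\|\Xi_K\|/T\le\sqrt{C_0\zeta}$ to $\|p_K\|$. Thus
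\[
\|p_K\|\le\psi(0)\sqrt{|K|/m}+2\zeta+\sqrt{C_0\zeta}.
\]
It follows that $\Lambda(\Theta(K))\le\Theta(K)/\psi(0)^2\le|K|/m+C\sqrt\zeta$, where $C$ depends only on the model parameters. For $\zeta$ small enough, this gives $H(K)<\kappa$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem \ref{thm:main}.}}
Take $\gamma$ from Lemma \ref{lem:fast} and $\zeta,M,L_0,L$ from Lemma \ref{lem:persist}. Set
\[
J=\lceil8/\gamma\rceil,\qquad\gamma'=\min\{2^{-J-1}\gamma,\ 1/M\},\qquad r=\kappa\gamma'/J .
\]
Small constants $\nu>0$ and $\rho\in(0,2^{-J}/J]$ will be fixed in Steps 1 and 2. We then take $\delta=2^{-J}\rho\nu$. None of $J,\gamma',r,\nu,\rho,\delta$ depends on $d$ or on the rule.

For an instance with $w=\cA(R)$, and for $0\le j\le J$, define
\[
U_j=\{i:w_i\ge2^{-j}\nu/m\},\qquad\cG_j=\{K:\ K\text{ is $jr$-rigid and }|K\setminus U_j|\le j\rho m\}.
\]
The families $\cG_j$ increase with $j$. Let $W_j$ be a union of at most $2^j$ members of $\cG_j$ that has the largest possible cardinality, with ties broken in a fixed order. We call these members its \emph{constituents}. Note that $|W_j|\le m+2^JJ\rho m\le2m$.

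\medskip\emph{Step 1: if the instance is regular and $S(w)\ge\Ss+\eta$, then $\cG_0\ne\varnothing$.}
The part of $w$ outside $U_0$ has norm at most $\nu/\sqrt m\le\nu\|w\|$. By \eqref{lip}, we can fix $\nu$ so that deleting this part lowers $S$ by at most $\eta/2$. Then $\Theta(U_0)\ge(\Ss+\eta/2)^2$, and so $H(U_0)\ge2\kappa$. A maximizer of $H$ over the subsets of $U_0$ is $0$-rigid.

\medskip\emph{Step 2: comparison of $R$ and $R'$.}
Let $U=\supp w\cap\supp w'$. We claim that, for small enough $\rho$, w.h.p.\ both instances are regular and
\begin{equation}\label{HH}
|H(K)-H'(K)|\le r/2\quad\text{whenever }|K\setminus U|\le J\rho m .
\end{equation}
Let $X$ be the $2d\times N$ standard Gaussian matrix formed by the removed and inserted noise rows. The inserted rows are independent of $w$, and the removed rows are independent of $w'$. Hence $\bbE\|X_U\|^2\le2dm=o(T)$. By (F1) and (F2), w.h.p.\ every set $B$ with $|B|\le J\rho m$ satisfies
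\[
\|X_B\|\le\sqrt{2d}+\sqrt m+\sqrt{3\beta J\rho T}.
\]
So w.h.p.\ $\|X_K\|^2\le4\beta J\rho T$ for all $K$ as in \eqref{HH}, and then $\|p_K-p_K'\|\le\sqrt{2d}\,\|X_K\|/T=o(1)$.

We have $n\Sigma_K=\Xi_K^\top\Xi_K-T(p_K-\mu_K)(p_K-\mu_K)^\top$. On regular instances this gives $\|\Sigma_K-\Sigma_K'\|\le4\beta J\rho+o(1)$, and hence $|\Theta(K)-\Theta'(K)|\le4C_0^4\beta J\rho+o(1)$. As $\Lambda$ is Lipschitz, \eqref{HH} follows once $\rho$ is small.

\medskip\emph{Step 3: some $W_j$ moves little.}
Suppose that \eqref{HH} holds and $\|w-w'\|_1\le\delta$. Let $j<J$. Each index in $U_j'\setminus U_{j+1}$ contributes at least $2^{-J}\nu/m$ to $\|w-w'\|_1$, so there are at most $\rho m$ such indices. Hence any $K\in\cG_j'$ has at most $(j+1)\rho m$ elements outside $U_j'\cap U_{j+1}\subset U$. Applying \eqref{HH} to $K$ and its subsets shows that $K\in\cG_{j+1}$.

Thus $\cG_j\cup\cG_j'\subset\cG_{j+1}$, and by symmetry $\cG_j\cup\cG_j'\subset\cG_{j+1}'$. Consequently $|W_j\cup W_j'|\le\min\{|W_{j+1}|,|W_{j+1}'|\}$, and
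\[
|W_j\triangle W_j'|=2|W_j\cup W_j'|-|W_j|-|W_j'|\le(|W_{j+1}|-|W_j|)+(|W_{j+1}'|-|W_j'|).
\]
The right sides sum to at most $4m$. So some $j<J$ satisfies $|W_j\triangle W_j'|\le4m/J\le\gamma m/2$.

Let $E_j$ be the event that both instances are regular, both $\cG_j$ and $\cG_j'$ are nonempty, and $|W_j\triangle W_j'|\le\gamma m/2$. Steps 1--3 bound the probability in item $(i)$ by $\sum_{j<J}\bbP(E_j)+o(1)$.

\medskip\emph{Step 4: from one update to $L$ updates.}
Fix $j$, and write $x=(\mu,\Xi)$ and $x'=(\mu,\Xi')$. The pair $(x,x')$ is exchangeable and $E_j$ is symmetric. So the operator $(\mathcal K\phi)(x)=\bbE[\one_{E_j}\phi(x')\mid x]$ is a self-adjoint contraction on $L^2$. Let $E$ be the event that $E_j$ holds for all $L$ consecutive pairs in $R^0,\dots,R^L$. Since $L$ is even, Jensen's inequality for the spectral measure gives
\begin{equation}\label{positive}
\bbP(E)=\langle1,\mathcal K^L1\rangle\ge\langle1,\mathcal K1\rangle^L=\bbP(E_j)^L .
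\end{equation}
This is the type of correlation inequality used in \cite[Lemma 3.1]{HS2}.

\medskip\emph{Step 5: the event $E$ is exponentially unlikely.}
Suppose that $E$ occurs, and let $W^l$ be the set $W_j$ of $R^l$. Start with $V=W^0$. For $l=1,\dots,L$, inspect the constituents $K$ of $W^l$ one at a time, and add $K$ to $V$ whenever $|K\setminus V|\ge\gamma'm$.

After stage $l$, every constituent of $W^l$ has fewer than $\gamma'm$ elements outside $V$. Hence $|W^l\setminus V|\le2^J\gamma'm\le\gamma m/2$, and so $|W^{l+1}\setminus V|\le\gamma m$. Each addition therefore brings between $\gamma'm$ and $\gamma m$ new assets. The added sets are $\kappa\gamma'$-rigid because $jr\le\kappa\gamma'$. Outside the exceptional event of Lemma \ref{lem:chain}, the final set thus has $|V|\le(2+3/\kappa)m$.

Now add one constituent of each of $W^{L_0},\dots,W^{ML_0}$. This brings at most $M\gamma'm\le m$ further assets. Each of these constituents has $H\ge2\kappa-jr\ge\kappa$ in its own instance, which is regular. So the exceptional event of Lemma \ref{lem:persist} occurs. We conclude that
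\[
\bbP(E)\le e^{-\min\{\beta,1\}T+o(T)}.
\]
Since $L/T\to2M/(\zeta d)$, inequality \eqref{positive} gives $\limsup\bbP(E_j)\le e^{-cd}$ with $c=\zeta\min\{\beta,1\}/(2M)$. This proves $(i)$ with $C=J$.

\medskip\emph{Item $(ii)$.}
Suppose that $\bbP(S(w)\ge\Ss+\eta)\ge\pi>0$ along a subsequence. Given $\mu$, the replaced row indices and the retained rows, $R$ and $R'$ are i.i.d. By Jensen's inequality, both portfolios reach $\Ss+\eta$ with probability at least $\pi^2$. Fix $d$ with $Ce^{-cd}\le\pi^2/2$. Replacing the $d$ rows one at a time, in random order, writes a $d$-update as $d$ steps that each have the law of a $1$-update. By $(i)$ and the triangle inequality, along this subsequence,
\[
d\cdot\TO(\cA)\ge\bbE\|w-w'\|_1\ge\delta\pi^2/2-o(1).
\]
Both assertions follow. \qed

\subsection{Proof of Corollary \ref{cor:poly}}\label{app:poly}

Let $D$ be the degree. Given $\mu$, each term in the Hoeffding decomposition of $F$ over the rows involves at most $D$ rows. A $d$-update touches such a term with probability at most $dD/T$. Hence, for fixed $d$,
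\[
\bbE\|F(R)-F(R')\|^2\le(2dD/T)\,\bbE\|F(R)\|^2\to0 .
\]
Call $R$ successful if a vector $v$ as in the statement exists. Define $\cA(R)=v/\|v\|_1$ for a measurable choice of $v$, and let $\cA(R)$ be a fixed portfolio otherwise. On a regular successful instance, $p^\top v\ge\Ss/\sqrt{C_0}$. By \eqref{normalize}, the probability that both $R$ and $R'$ are successful and $\|w-w'\|_1>\delta$ tends to zero. Theorem \ref{thm:main}$(i)$ and Jensen's inequality now give $\limsup\bbP(R\text{ is successful})^2\le Ce^{-cd}$. Let $d\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Dividing $\theta$, $\Ss$ and $\Sg$ by $\omega$, we may assume that $\omega=1$.

Let $\theta=0$. Then $\Lambda(z)=\log(1+z)/(2\beta)$. Also $\min_\sigma\{S^2\sigma^2+\mathcal I(\sigma)\}=\log(1+S^2)$ for every $S$. Hence $\Ss^2=\Sg^2=e^{2\beta}-1$.

Let $\theta>0$. For $s\in(0,1]$, define the nondecreasing function
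\[
z(s):=\Big(\max\big\{(\theta\sqrt s+x)/\sigma:\ x^2+\mathcal I(\sigma)\le b^2s\big\}\Big)^2,\qquad z(1)=\Sg^2 .
\]
At a maximizer the constraint is tight, and the Lagrange conditions give $x>0$ and $x\sqrt z=1/\sigma-\sigma$. In particular $\sigma<1$. Put $y=x/\sqrt s$ and $h=\sqrt{1+z}$. Then
\[
\sigma^{-2}=1+x\sqrt z/\sigma=1+\frac{zy}{\theta+y}=\frac{\theta+yh^2}{\theta+y}.
\]
When $s$ increases, we may keep $\sigma$ fixed and increase $x^2$ at rate $b^2$. So, wherever $z$ is differentiable,
\[
z'(s)\ge\sigma^{-2}(\theta+y)(\theta+b^2/y)=(\theta+yh^2)(\theta+b^2/y)=\psi(z)^2+\theta(yh-b)^2/y .
\]
The last term is positive, because
\[
s(y^2h^2-b^2)=x^2z-\mathcal I(\sigma)=(1/\sigma-\sigma)^2-\mathcal I(\sigma)=\mathcal I(1/\sigma)>0 .
\]
Thus the nonnegative nondecreasing function $\Lambda\circ z$ has derivative greater than $1$ almost everywhere. It follows that $\Lambda(\Sg^2)>1$, that is, $\Sg>\Ss$.

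The point $(x,\sigma)=(0,e^{-\beta})$ is feasible in \eqref{def:glob}, so $\Sg\ge\theta e^\beta$. By \eqref{def:stab}, $b\Ss\le\psi(\Ss^2)\le e^{\beta+1}\psi(0)$. Dividing gives the bound on the ratio. The last assertion now follows from Theorems \ref{thm:glob}--\ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:pga}}\label{app:pga}

We have $\Spga=\psi(0)$ and $\Lambda(z)<z/\psi(0)^2$ for $z>0$. Hence $\Spga<\Ss$.

Let $K$ index the $m$ largest entries of $p$. Let $\bar p$ be $p$ with all other entries set to zero, and let $E=\Sigma_K-I$. By Lemma \ref{lem:order} and \eqref{topk}, both $\sqrt m\min_{i\in K}p_i$ and $\|\bar p\|$ tend to $\psi(0)$ in probability. The set $K$ is independent of $Q$, so (F2) gives $\|E\|\le3\sqrt{m/n}$ w.h.p. Therefore $S(\bar p)\to\Spga$ in probability.

W.h.p.\ $\|\Sigma\|\ge\operatorname{tr}\Sigma/n\ge N/(2T)$, so $\alpha\le2T/N$. Write $(\Sigma p)_i=\|q_i\|^2p_i+q_i^\top\sum_{l\ne i}p_lq_l$, and condition on $p$ and the other columns. Gaussian tail bounds give, w.h.p.,
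\[
\|\Sigma p\|_\infty\le2\|p\|_\infty+C\|p\|\sqrt{(\log N)/T}\le C\sqrt N/m .
\]
So the first gradient step changes every coordinate by at most $m^{-a/2+o(1)}$. By Lemma \ref{lem:order}, the support of $v^{(1)}$ differs from $K$ in $o_P(m)$ indices. Since $\|p\|_\infty\le C/\sqrt m$ w.h.p., we get $\|v^{(1)}-\bar p\|=o_P(1)$. If $a>3$, the same lemma shows that w.h.p.\ the support is exactly $K$ and $\|v^{(1)}-\bar p\|=o(m^{-1/2})$.

\emph{Item $(i)$.} For $k\ge1$, let $\Delta=v^{(k+1)}-v^{(k)}$. Comparing the projection with the feasible point $v^{(k)}$ gives
\[
\|\Delta\|^2\le-2\alpha\,\Delta^\top\big((\Sigma+\epsilon I)v^{(k)}-p\big).
\]
The two supports together contain at most $2m$ indices. On a regular instance, it follows that $\|\Delta\|\le C\alpha(1+\|v^{(k)}\|)$. Since $\alpha k_m=o_P(1)$, the iterates $v^{(1)},\dots,v^{(k_m)}$ stay within $o_P(1)$ of $\bar p$. Now apply \eqref{lip}.

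\emph{Item $(ii)$.} Let $a>3+900\beta$. Run the iteration from $v^{(1)}$ on the coordinates in $K$ only, without projecting. Its $k$-th iterate is
\[
\sum_{j\ge0}c_{k,j}E^j\bar p+\big(I-\alpha(\Sigma_K+\epsilon I)\big)^{k-1}(v^{(1)}-\bar p).
\]
Here $c_{1,0}=1$ and $c_{1,j}=0$ for $j\ge1$. With $\alpha'=\alpha(1+\epsilon)$, the coefficients satisfy
\[
c_{k+1,0}=(1-\alpha')c_{k,0}+\alpha,\qquad c_{k+1,j}=(1-\alpha')c_{k,j}-\alpha c_{k,j-1}\quad(j\ge1).
\]
By induction, $c_{k,0}\in[1/2,1]$ and $|c_{k,j}|\le1$. The last term of the iterate has norm $o(m^{-1/2})$, uniformly in $k$.

Given $p$, the law of $E$ is invariant under rotations of $\bbR^K$. So the component of $E^j\bar p$ orthogonal to $\bar p$ has a uniformly distributed direction. The spherical cap bound shows that w.h.p., for all $j\le m$,
\[
\|E^j\bar p\|_\infty\le\|E\|^j\big(\|\bar p\|_\infty+\|\bar p\|\sqrt{6(\log m)/m}\big).
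\]
For $j>m$ we use the bound $\|E\|^j\|\bar p\|$. Since $m(\log m)/T\to\beta/(a-1)$, we obtain w.h.p.
\[
\sum_{j\ge1}\|E^j\bar p\|_\infty\le\Big(\sqrt{\tfrac{54\beta}{a-1}}+o(1)\Big)\frac{\psi(0)}{\sqrt m}\le\frac{\psi(0)}{4\sqrt m}.
\]
Every coordinate of every iterate on $K$ is therefore at least $\psi(0)/(5\sqrt m)$. By regularity, a gradient step creates coordinates outside $K$ of size at most $C\alpha=o(m^{-1/2})$. By induction, the projection always keeps exactly $K$, so PGA coincides with this linear iteration. Finally, $\sup_k\|v^{(k)}-c_{k,0}\bar p\|=o_P(1)$, and \eqref{lip} completes the proof. \qed

\end{document}
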